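# Which periods in a superposition of periodic functions can be recovered from sparse samples?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $K$ periodic functions with frequencies $\lambda=(\lambda_1,\dots,\lambda_K)$ is observed in Gaussian noise at $n$ uniform random times in $[0,T]$, where $T\ge n$ and $(\log T)/n\to R$. The shapes are smooth, and the results concern almost every $\lambda$. We attach to each nonzero integer vector $a$ a critical exponent $R(a)$, obtained by maximizing a penalized mutual information over the rational subspaces of $\mathbb R^K$. For known shapes, $a\cdot\lambda$ can be located within $O(1/T)$, up to a bounded number of candidates, if $R<R(a)$. It cannot be estimated consistently if $R>R(a)$. The individual frequencies need not be the last to be lost: every complete flag of rational subspaces occurs as the order in which the combinations disappear. A single estimator, which knows neither the shapes nor $K$, recovers at rate $1/(\sqrt n\,T)$ every period whose exponent exceeds $R$. It is efficient when $R$ is below the smallest exponent $R_*$. No $n$ sampling times chosen in advance give all the periods with accuracy $e^{-nr}$, $r>R_*$.

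## 1 Introduction.

Consider the observations

$$X_j=\sum_{k=1}^K f_k(\lambda_k t_j)+\sigma\varepsilon_j,\qquad 1\le j\le n, \tag{1}$$

where $K\ge2$, $\sigma>0$, the shapes $f_k$ have period 1, and the $\varepsilon_j$ are independent standard normal variables. The parameters of interest are the periods $\tau_k=1/\lambda_k$.

A single period with unknown shape has been studied by Golubev (1988), Hall et al. (2000), Castillo (2007) and Serra (2026). Superpositions are treated by Hall and Yin (2003) and by Gassiat and Lévy-Leduc (2006). The latter estimate two incommensurable periods efficiently from the times $t_j=jT/n$, with $T/n\to0$. The error on $\tau_k$ is then asymptotically normal with variance

$$\frac{12\,\sigma^2\tau_k^4}{nT^2\int_0^1 f_k'^2}. \tag{2}$$

Formula (2) rewards spreading the observations over a longer span, and irregular times remove the obstacle of aliasing. Yet $n$ noisy numbers cannot give arbitrarily many digits of $K$ periods. As $T$ grows, which components are lost first, and what can still be learned about the others?

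For one sinusoid in white noise, estimation is known to break down when the number of distinguishable frequencies is exponential in the signal energy; see Ibragimov and Has'minskii (1981), and Merhav (2011) for related threshold effects. We therefore let $(\log T)/n\to R$. One might expect each $R$ to select a set of recoverable components, the rest acting as noise. This is what happens when independently coded messages share a channel (Motahari and Khandani, 2011). It is false for (1). What survives is a *rational subspace* of integer combinations of the frequencies, and it may contain no individual frequency at all.

The reason is that the phases $\lambda_kt_j$ are linear in $\lambda_k$, with the same $t_j$ for every $k$. The components thus behave like senders who use a common linear code. That a receiver may then decode linear combinations of the messages is the idea of compute-and-forward (Nazer and Gastpar, 2011; Lim et al., 2018). The closest work we know is Sen et al. (2018). For two senders over a finite field and a known channel, they find the optimal rates of such random codes for the combination best matched to the channel. Our formulas for $K=2$ are counterparts on the circle of their rate conditions. We obtain matching bounds for every $K$ and every integer combination, with a converse in total variation, and we attain the thresholds of the periods without knowing the shapes. We are not aware of earlier sharp thresholds for the components of (1).

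Section 2 gives the assumptions, the critical exponents and two tools. In section 3 the shapes are known: we prove that the exponents are sharp thresholds and that every complete flag of subspaces can occur. In section 4 we construct the semi-parametric estimator and show that no design improves on its exponential accuracy. Technical proofs are collected in section 5.

## 2 Assumptions and main ideas.

### 2.1 Assumptions.

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=\exp(2i\pi x)$, and $F(u)=\sum_k f_k(u_k)$ for $u\in\mathbb T^K$. Let $c_{k,p}$, $p\in\mathbb Z$, be the Fourier coefficients of $f_k$, and let $P_\lambda$ be the law of the data. We use the following conditions.

**(S)** Each $f_k$ is real, has smallest period 1, and satisfies $\sum_p|p|\,|c_{k,p}|<\infty$.

**(F1)** The numbers $\lambda_1,\dots,\lambda_K$ are linearly independent over $\mathbb Q$.

**(F2)** For some $c,\gamma>0$, $|p\lambda_l-q\lambda_k|\ge cq^{-\gamma}$ for all $k\ne l$, $p\in\mathbb Z$ and $q\ge1$.

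**(N)** The $t_j$ are observed, independent, uniform on $[0,T]$ and independent of the noise. Moreover $T=T_n\ge n$ and $(\log T)/n\to R\in[0,\infty)$.

Condition (S) contains the smoothness assumption of Gassiat and Lévy-Leduc and makes $F$ Lipschitz. Conditions (F1) and (F2) hold for almost every $\lambda\in(0,\infty)^K$. Commensurable components are to be merged into one periodic function. By a *prior* we mean an absolutely continuous probability on $(0,\infty)^K$. The letter $C$ denotes constants independent of $n$.

### 2.2 The critical exponents.

A subspace $V\subset\mathbb R^N$ is *rational* if it is spanned by integer vectors. The image $H_V$ of $V^\perp$ in $\mathbb T^N$ is then a closed subgroup. With $dh$ its Haar probability, put

$$A_Vg(u)=\int_{H_V}g(u+h)\,dh .$$

This operator keeps the Fourier coefficients indexed by $V\cap\mathbb Z^N$ and removes the others. Hence $A_VA_W=A_{V\cap W}$.

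Let $U$ be uniform on $\mathbb T^K$, and let $X=F(U)+\sigma\varepsilon$ with $\varepsilon$ standard normal and independent of $U$. Knowing $U_V=U\bmod H_V$ amounts to knowing the phases $a\cdot U$ for $a\in V\cap\mathbb Z^K$. If $\varphi(x|u)$ is the density of $\mathcal N(F(u),\sigma^2)$, then $\varphi_V(x|\cdot)=A_V\varphi(x|\cdot)$ is the density of $X$ given $U_V$. Define

$$\rho(V)=I(X;U_V)=E\log\frac{\varphi_V(X|U)}{\varphi_{\{0\}}(X|U)},\qquad \Psi_r(V)=\rho(V)-r\dim V .$$

Heuristically, the combinations $a\cdot\lambda$, $a\in V$, have about $T^{\dim V}$ distinguishable joint values, and the true one gains a factor $e^{n\rho(V)}$ in likelihood. The function $\Psi_R$ weighs this gain against the cost of the search.

**Proposition 1.** *Assume (S). Let $V,W$ range over the rational subspaces of $\mathbb R^K$, and let $\mathbf e_1,\dots,\mathbf e_K$ be the canonical basis.*

*(i) $\rho(V+W)+\rho(V\cap W)\ge\rho(V)+\rho(W)$, and the same holds for $\Psi_r$.*

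*(ii) For $r\ge0$, $\Psi_r$ has a maximizer $V_r$ contained in all the others, and $\sup_{W\not\supset V_r}\Psi_r(W)<\Psi_r(V_r)$.*

*(iii) $V_r$ decreases from $\mathbb R^K$ to $\{0\}$ as $r$ increases.*

*(iv) For $a\in\mathbb Z^K\setminus\{0\}$ put $R(a)=\sup\{r:a\in V_r\}$. Then*

$$0<I(X;U_k)\le R(\mathbf e_k)\le I(X;U_k\mid U_l,\ l\ne k),$$

$$R_*:=\min_kR(\mathbf e_k)=\inf_{V\ne\mathbb R^K}\frac{\rho(\mathbb R^K)-\rho(V)}{K-\dim V}. \tag{3}$$

The proof is in section 5. The chain $(V_r)$ is the analogue for subspaces of the principal partition of a submodular function (Fujishige, 2005). It shows that $R(a)$ takes at most $K$ values.

For $K=2$, part (i) shows that at most one rational line $D$ satisfies $\rho(D)>\rho(\mathbb R^2)/2$. If there is none, $R(a)=\rho(\mathbb R^2)/2$ for all $a$. If there is one,

$$R(a)=\rho(D)\ \text{ for }a\in D,\qquad R(a)=\rho(\mathbb R^2)-\rho(D)\ \text{ for }a\notin D. \tag{4}$$

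### 2.3 Two tools.

The following bounds are clear for $\varphi$ and are preserved by averaging, so they hold uniformly in $V$:

$$\Big|\log\varphi_V(x|u)+\frac{x^2}{2\sigma^2}\Big|\le C(1+|x|),\qquad \Big|\log\frac{\varphi_V(x|u)}{\varphi_V(x|u')}\Big|\le C(1+|x|)\,|u-u'|. \tag{5}$$

Let $h$ be continuous with $|h(x,u)|\le C(1+x^2)$. Under (F1) and (N), Weyl's equidistribution theorem and Chebyshev's inequality give

$$\frac1n\sum_{j=1}^n h(X_j,t_j\lambda)\to Eh(X,U)\quad\text{in }P_\lambda\text{-probability}. \tag{6}$$

We also need a substitute for Weyl's theorem that holds for all frequencies. The next lemma is an elementary abelian form of the factorization principle of Green and Tao (2012).

**Lemma 1.** *Let $\mathcal G$ be a uniformly bounded and uniformly Lipschitz family of functions on $\mathbb T^N$.*

*(i) Let $y\in\mathbb R^N$ and $B,D\ge1$. If a rational subspace $\Gamma$ contains every $a\in\mathbb Z^N$ with $|a|_\infty\le D$ and $|a\cdot y|\le B$, then*

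$$\sup_{g\in\mathcal G}\Big|\int_0^1(g-A_\Gamma g)(zy)\,dz\Big|\le C_{\mathcal G}\big(D^{-1/2}+D^N/B\big).$$

*(ii) Given $\eta>0$, there are $M<\infty$ and a Borel map $y\mapsto\Gamma(y)$, with values in a finite set of rational subspaces, such that this supremum is at most $\eta$ for $\Gamma=\Gamma(y)$ and the orthogonal projection of $y$ on $\Gamma(y)$ has norm at most $M$.*

By a *kernel on $\mathbb T^d$* we mean the density $\chi(x|v)$, $v\in\mathbb T^d$, of $G(v,U')+\sigma'\varepsilon$. Here $G$ is Lipschitz on some $\mathbb T^d\times\mathbb T^{d'}$ with $d'\ge0$, $U'$ is uniform and independent of $\varepsilon$, and $\sigma'>0$. A kernel satisfies (5) with $\sigma'$ in place of $\sigma$.

**Lemma 2.** *Let $\chi$ be a kernel on $\mathbb T^d$. For rational $W\subset\mathbb R^K$ put*

$$g_W(u,v)=\int\frac{\varphi(x|u)\,\chi(x|v)}{\varphi_W(x|u)}\,dx .$$

*These functions are uniformly bounded and uniformly Lipschitz, and $A_\Gamma g_W=1$ for every rational $\Gamma\subset W\times\mathbb R^d$.*

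Together, the lemmas say that a candidate related to $\lambda$ only through $W$ cannot fit the data much better than $\varphi_W$ does. They drive both the positive and the negative results. We write $\mathrm{pr}_1$ and $\mathrm{pr}_2$ for the projections of $\mathbb R^K\times\mathbb R^d$ on its factors.

## 3 The model with known shapes.

**Theorem 1.** *Assume (S) and (N), and let $a\in\mathbb Z^K\setminus\{0\}$. Estimators may depend on the shapes, on $\sigma$ and on $R$.*

*(i) If $R<R(a)$, there are constants $N,C$ and sets $\Lambda_n\subset\mathbb R$, computed from the data and having at most $N$ points, such that for every $\lambda$ satisfying (F1),*

$$P_\lambda\big(\operatorname{dist}(a\cdot\lambda,\Lambda_n)\le C/T\big)\to1 .$$

*(ii) If $R>R(a)$, then for every prior $\Pi$, every $N$, and all sets $\Lambda_n$ computed from the data and having at most $N$ points,*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\int P_\lambda\big(\operatorname{dist}(a\cdot\lambda,\Lambda_n)\le\delta\big)\,\Pi(d\lambda)=0 .$$

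Thus $(\log T)/R(a)$ is the critical number of observations for $a\cdot\lambda$. In case (ii), any estimator is consistent only on a null set of frequencies. Several candidates must be allowed in (i), since for instance $\lambda_1$ and $\lambda_2$ can be exchanged when $f_1=f_2$. We make no claim for $R=R(a)$.

### 3.1 Below the threshold.

Let $V=V_R$, and suppose that $d=\dim V\ge1$. Choose a basis $a_1,\dots,a_K$ of $\mathbb Z^K$ whose first $d$ vectors span $V$, and put $\alpha(u)=(a_1\cdot u,\dots,a_d\cdot u)$. In these coordinates $\varphi_V(x|u)=\chi^*(x|\alpha(u))$ for a kernel $\chi^*$ on $\mathbb T^d$. Let

$$\Delta=\Psi_R(V)-\sup_{W\not\supset V}\Psi_R(W)>0 .$$

Call a kernel $\chi$ on $\mathbb T^d$ *good* if

$$E\log\chi(X|\alpha(U))>E\log\varphi_V(X|U)-\Delta/2 .$$

In particular $\chi^*$ is good. Given $n'\le n$ with $n'/n\to1$, let $\hat\omega(\chi)$ maximize

$$\ell(\omega)=\sum_{j\le n'}\log\chi(X_j|t_j\omega)\quad\text{over the grid }(nT)^{-1}\mathbb Z^d\cap[-n,n]^d. \tag{7}$$

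**Proposition 2.** *Assume (S) and (N). Let $\chi$ be good and $a\in V_R\cap\mathbb Z^K$. There are a finite set $\mathcal B\subset\mathbb Q^d$ and a constant $C$ such that, for every $\lambda$ satisfying (F1),*

$$P_\lambda\Big(\min_{b\in\mathcal B}|b\cdot\hat\omega(\chi)-a\cdot\lambda|\le C/T\Big)\to1 .$$

Since $R<R(a)$ implies $a\in V_R$, Theorem 1(i) follows by taking $\chi=\chi^*$.

*Proof.* Apply Lemma 1(ii) to the functions $g_W$, with $\eta=\Delta/10$. To a grid point $\omega$ attach $\Gamma=\Gamma(T\lambda,T\omega)$ and $W=\mathrm{pr}_1\Gamma$.

We first count the grid points attached to a given $\Gamma$. Suppose that $\Gamma$ meets $\mathbb R^K\times\{0\}$ nontrivially. It then contains a fixed nonzero integer vector $(a',0)$, and it can be attached to a point only if $T|a'\cdot\lambda|\le M|a'|$. By (F1) this fails for large $n$.

For the remaining $\Gamma$, the map $\mathrm{pr}_2$ is injective on $\Gamma$, so $\dim\mathrm{pr}_2\Gamma\ge\dim W$. The difference of two grid points attached to $\Gamma$ has a projection of size $O(1/T)$ on $\mathrm{pr}_2\Gamma$. By comparing volumes, there are at most $Cn^{2d}T^{d-\dim W}$ such points.

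For each of them, Lemmas 1 and 2 give

$$E_\lambda\frac{\chi(X_1|t_1\omega)}{\varphi_W(X_1|t_1\lambda)}=\int_0^1g_W(zT\lambda,zT\omega)\,dz\le1+\eta .$$

We apply Markov's inequality to the product over $j\le n'$ and sum over the grid. Outside an event of probability at most $Cn^{2d}e^{-\eta n}$, every grid point satisfies

$$\ell(\omega)\le\sum_{j\le n'}\log\varphi_W(X_j|t_j\lambda)+(d-\dim W)\log T+2\eta n .$$

Let $h_0$ be the differential entropy of $X$. Only finitely many $W$ occur. So by (6), with probability tending to 1,

$$\ell(\omega)/n\le\rho(W)-h_0+(d-\dim W)R+3\eta\quad\text{for all grid points }\omega .$$

Let $\omega_0$ be the grid point nearest to $\alpha(\lambda)$. Then $|t_j(\omega_0-\alpha(\lambda))|\le C/n$ for large $n$, and (5) and (6) give

$$\ell(\omega_0)/n\to E\log\chi(X|\alpha(U))>\rho(V)-h_0-\Delta/2 .$$

With probability tending to 1, the subspace $W$ attached to $\hat\omega$ therefore satisfies $\Psi_R(W)>\Psi_R(V)-\Delta$. This forces $W\supset V$, so $a\in\mathrm{pr}_1\Gamma$.

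For each of the finitely many $\Gamma$ with $a\in\mathrm{pr}_1\Gamma$, fix a rational $b$ such that $(a,-b)\in\Gamma$, and let $\mathcal B$ be the set of these vectors. The one that corresponds to $\hat\omega$ satisfies $T|a\cdot\lambda-b\cdot\hat\omega|\le M|(a,b)|$. □

### 3.2 Above the threshold.

We show that an average of the law of the data along $V_r^\perp$ does not depend, in the limit, on the averaging density. Results of this type are called soft covering in information theory (Han and Verdú, 1993). Here the codewords are linearly related, and Lemma 1 sorts their pairs by the relations they satisfy. Note that $P_\lambda$ makes sense for every $\lambda\in\mathbb R^K$.

**Proposition 3.** *Assume (S) and (N). Let $0<r<R$, suppose that $V=V_r\neq\mathbb R^K$, and let $\lambda^\circ$ satisfy (F1). Let $Q$ be the law of $n$ independent pairs $(t_j,X_j)$, with $t_j$ uniform on $[0,T]$ and $X_j$ of conditional density $\varphi_V(\cdot|t_j\lambda^\circ)$. For every probability density $\pi$ on $V^\perp$,*

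$$\Big\|\int P_{\lambda^\circ+w}\,\pi(w)\,dw-Q\Big\|_{TV}\to0 .$$

*Proof.* By approximation in $L^1$, we may take $\pi$ bounded with compact support. Write $\lambda=\lambda^\circ+w$ and $\lambda'=\lambda^\circ+w'$. The density $\varphi_V(\cdot|t\lambda)$ does not depend on $w$. Also, $\lambda$ satisfies (F1) for almost every $w$: for a nonzero integer vector $b$, $b\cdot\lambda$ equals $b\cdot\lambda^\circ$ if $b\in V$, and is a nonconstant affine function of $w$ otherwise.

Take $\chi=\varphi$ in Lemma 2 and $\eta=(R-r)/4$ in Lemma 1(ii). Let $\Omega_w$ be the event that

$$\sum_j\log\frac{\varphi_W(X_j|t_j\lambda)}{\varphi_V(X_j|t_j\lambda)}\le n\big(\rho(W)-\rho(V)+\eta\big)$$

for each of the finitely many subspaces $W=V+\mathrm{pr}_1\Gamma$. Put

$$Z_w=\frac{dP_\lambda}{dQ},\qquad \bar Z=\int Z_w1_{\Omega_w}\,\pi(w)\,dw .$$

By (6) and dominated convergence, $E_Q\bar Z\to1$. It is enough to show that $E_Q\bar Z^2\le1+o(1)$. Indeed, $\bar Z$ then tends to 1 in $L^1(Q)$, and so does $\int Z_w\pi(w)\,dw$, which is at least $\bar Z$ and has mean 1.

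Let

$$J(w,w')=E_Q[Z_w1_{\Omega_w}Z_{w'}],\qquad m_W=\int_0^1g_W(zT\lambda,zT\lambda')\,dz .$$

Then $E_Q\bar Z^2\le\int J\,d(\pi\otimes\pi)$. Dropping the indicator, or bounding it by means of the inequality that defines $\Omega_w$, we get

$$J\le m_V^n\qquad\text{and}\qquad J\le e^{n(\rho(W)-\rho(V)+\eta)}\,m_W^n. \tag{8}$$

Call $(w,w')$ *resonant* if $|b\cdot\lambda+b'\cdot\lambda'|\le T^{-1/2}$ for some integer vectors $b\notin V$ and $b'$ of sup norm at most $n^4$. For a nonresonant pair, Lemma 1(i) applies with $\Gamma=V\times\mathbb R^K$, $D=n^4$ and $B=T^{1/2}$. Since $T$ grows exponentially, it gives $m_V=1+O(n^{-2})$. Hence $J\le1+o(1)$ uniformly on these pairs.

For a resonant pair let $\Gamma=\Gamma(T\lambda,T\lambda')$, $W=V+\mathrm{pr}_1\Gamma$ and $i=\dim W-\dim V$. Then $m_W\le1+\eta$. As $V$ maximizes $\Psi_r$, we have $\rho(W)-\rho(V)\le ir$. So (8) gives $J\le e^{n(ir+2\eta)}$. There are two cases.

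- *Pairs with $i=0$.* The projection of $\mathbb Z^K$ on $V^\perp$ is discrete, so the projections of the vectors $b\notin V$ are bounded away from 0. The resonant pairs therefore have measure at most $Cn^{8K}T^{-1/2}$. The contribution of this case tends to 0 because $2\eta<R/2$.
- *Pairs with a given $\Gamma$ and $i\ge1$.* For fixed $w'$, the projection of $w$ on the $i$-dimensional space $W\cap V^\perp$ is determined within $O(1/T)$. These pairs have measure at most $CT^{-i}$. Their contribution tends to 0 because $2\eta<R-r$.

There are finitely many $\Gamma$, and the bound on $E_Q\bar Z^2$ follows. □

*Proof of Theorem 1(ii).* Take $R(a)<r<R$ and $V=V_r$, so that $a\notin V$. Disintegrate $\Pi$ along the translates of $V^\perp$. Almost every fibre contains a point satisfying (F1) and carries an absolutely continuous conditional law $\pi$. Under $\pi$, the variable $a\cdot\lambda$ has no atom.

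Put $I_i=[i\delta,(i+1)\delta)$ and $\pi_i=\pi(a\cdot\lambda\in I_i)$. Apply Proposition 3 to $\pi$ conditioned on each of these events of positive mass. The probability of success on the fibre is then at most

$$\sum_i\pi_i\,Q\big(\Lambda_n\text{ meets }I_{i-1}\cup I_i\cup I_{i+1}\big)+o(1)\le3N\max_i\pi_i+o(1).$$

Since $\max_i\pi_i\to0$ as $\delta\to0$, Fatou's lemma and dominated convergence over the fibres finish the proof. □

### 3.3 Every flag occurs.

If only coordinate subspaces mattered, $R_*$ would equal

$$\min_{S\neq\emptyset}\ \frac1{|S|}\,I\big(X;(U_k)_{k\in S}\mid(U_k)_{k\notin S}\big), \tag{9}$$

the symmetric rate of a multiple access channel with these inputs (Cover and Thomas, 2006). Two sawtooth waves show that (9) can be too large by any factor.

Let $f_1(u)=f_2(u)=\{u\}$, the fractional part, and put $b=-\frac12\log(2\pi e\sigma^2)$. Then $\rho(\mathbb R^2)\ge I(X;U_1|U_2)\ge b$, so (9) is at least $b/2$. But $F(U)$ takes only two values once $U_1+U_2 \bmod 1$ is known. Hence $\rho(\mathbb R^2)-\rho(D)\le\log2$ for $D=\mathbb R(1,1)$. For small $\sigma$, formula (4) gives

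$$R(\mathbf e_1)=R(\mathbf e_2)\le\log2,\qquad R(\mathbf e_1+\mathbf e_2)\ge b-\log 2 .$$

Between these exponents, the sum of the frequencies is recoverable with exponential accuracy while neither period can be estimated consistently. The sawtooth violates (S), but by the next lemma its Fejér means of high order satisfy the same inequalities up to an arbitrarily small error.

**Lemma 3.** *Let $F$ and $F^\circ$ be measurable and bounded by $B$, with information functions $\rho$ and $\rho^\circ$ for the same $\sigma$. Then $\sup_V|\rho(V)-\rho^\circ(V)|\le C(B,\sigma)\|F-F^\circ\|_{L^1}$.*

In fact the order in which the combinations disappear can be prescribed at will.

**Theorem 2.** *Let $a_1,\dots,a_K\in\mathbb Z^K$ be linearly independent, let $E_i$ be the span of $a_1,\dots,a_i$, with $E_0=\{0\}$, and let $r_1\ge\dots\ge r_K\ge0$. There are $\sigma>0$ and trigonometric polynomials $f_1,\dots,f_K$ satisfying (S) such that, for every $i$,*

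$$|R(a)-r_i|\le4K\log K+3\qquad\text{for all integer vectors }a\in E_i\setminus E_{i-1}.$$

When the $r_i$ are far enough apart, $V_r$ runs through the whole flag $(E_i)$. As another example, take $E_{K-1}$ to be the hyperplane of vectors with zero sum, $r_{K-1}$ large and $r_K=0$. Over an arbitrarily long range of $R$, all the differences $\lambda_k-\lambda_l$ are then recoverable and no period is.

*Proof.* Let $N_i=\lceil e^{r_i}\rceil$ and $s_i=\log N_i$, so that $0\le s_i-r_i\le\log2$. Put

$$Y_i=\lfloor N_i\{a_i\cdot U\}\rfloor,\qquad Z_i=\sum_k\lfloor N_i\{a_{ik}U_k\}\rfloor .$$

Then $Z_i=Y_i+N_ic-c'$ with $c,c'\in\{0,\dots,K-1\}$. So the conditional entropies $H(Y|Z)$ and $H(Z|Y)$ are at most $2K\log K$. The same bound follows for $|I(Y;U_W)-I(Z;U_W)|$, for every $W$.

Consider the step functions

$$f_k^\circ(u)=\sum_i(KN_1)^i\lfloor N_i\{a_{ik}u\}\rfloor .$$

Their sum $F^\circ(U)=\sum_i(KN_1)^iZ_i$ determines $Z$, because $0\le Z_i<KN_1$. Fix $\sigma$ so small that $H(Z\mid F^\circ(U)+\sigma\varepsilon)\le1/2$. Then $|\rho^\circ(W)-I(Z;U_W)|\le1/2$.

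Let $f_k$ be a Fejér mean of $f_k^\circ$ of high order, slightly perturbed so that its first harmonic is nonzero. By Lemma 3 we can arrange that

$$|\rho(W)-I(Y;U_W)|\le\beta:=2K\log K+1\quad\text{for all }W. \tag{10}$$

The $Y_i$ are independent, with entropies $s_i$. If $(a_j)_{j\in J}$ is a basis of $\mathbb R^K/W$, then $(Y_j)_{j\in J}$ is independent of $U_W$. Also, $Y_1,\dots,Y_i$ are functions of $U_{E_i}$. Therefore

$$I(Y;U_W)\le\sum_{j\notin J}s_j,\qquad I(Y;U_{E_i})\ge s_1+\dots+s_i. \tag{11}$$

Let $V=V_r$. Suppose first that $V\not\supset E_i$, and put $W=V\cap E_i$ and $m=i-\dim W\ge1$. The set $J$ consists of all the indices above $i$ and of $m$ others. Proposition 1(i), (10) and (11) give

$$0\ge\Psi_r(V+E_i)-\Psi_r(V)\ge\Psi_r(E_i)-\Psi_r(W)\ge m(s_i-r)-2\beta ,$$

so $r\ge s_i-2\beta$.

Suppose next that $V\not\subset E_{i-1}$, and put $W=V+E_{i-1}$ and $m=\dim W-i+1\ge1$. The complement of $J$ consists of all the indices below $i$ and of $m$ others. In the same way,

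$$0\ge\Psi_r(V\cap E_{i-1})-\Psi_r(V)\ge\Psi_r(E_{i-1})-\Psi_r(W)\ge m(r-s_i)-2\beta ,$$

so $r\le s_i+2\beta$. Thus $|R(a)-s_i|\le2\beta$ on $E_i\setminus E_{i-1}$. □

## 4 The model with unknown shapes.

### 4.1 Consistent and efficient estimation of the periods.

The estimator below uses only the data and $T$. Let $L=\lceil\log n\rceil$, $m=\lceil n/L\rceil$ and $n'=n-m$. The observations with $j\le n'$ form the *main sample*. The others form the *auxiliary sample*, from which we compute

$$\hat c(\nu)=\frac1m\sum_{j>n'}X_j\,e(-\nu t_j).$$

The auxiliary sample is too small for a search over all frequencies, but it can check a short list produced by the main sample.

**Step 1: a list.** Enumerate as $\chi_1,\chi_2,\dots$ the kernels, in all dimensions, for which $\sigma'$ is rational and $G$ is a real trigonometric polynomial with rational coefficients. Do this so that $\chi_i$ has dimension $d_i\le i$. Let $\mathcal C$ be the set of numbers $b\cdot\hat\omega(\chi_i)$, where $i\le L$, $\hat\omega$ is defined by (7), and $b\in\mathbb Q^{d_i}$ has numerators and denominators bounded by $L$ in absolute value. Then $\log|\mathcal C|=O(L^2)$.

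**Step 2: fundamental frequencies.** Say that $\nu\ge1/L$ is *$x$-active* if $|\hat c(\nu')|\ge1/L$ for some $\nu'$ within $x/T$ of $\nu$. For each $L$-active $\nu\in\mathcal C$, consider the fractions $p/q$, $1\le p,q\le L$, such that $p\nu/q$ is $L^3$-active. They generate an additive group $\theta(\nu)\mathbb Z$ with $\theta(\nu)>0$. Retain a maximal $1/L$-separated subset of the numbers $\theta(\nu)\nu$.

**Step 3: refinement.** Within $L^2/T$ of each retained point, take the smallest maximizer $\nu_k$ of $\sum_{p=1}^L|\hat c(p\nu)|^2$. This is the cumulated periodogram of Golubev and of Gassiat and Lévy-Leduc. Put

$$\hat f_k(x)=\sum_{1\le|p|\le L}\hat c(p\nu_k)\,e(px),\qquad \hat s(t)=\hat c(0)+\sum_k\hat f_k(\nu_kt),\qquad \xi_k(t)=\Big(\frac tT-\frac12\Big)\hat f_k'(\nu_kt).$$

We finish with a one-step correction (van der Vaart, 1998, section 5.7):

$$\hat\lambda_k=\nu_k+\frac{12}{n'T\int_0^1\hat f_k'^2}\sum_{j\le n'}\xi_k(t_j)\big(X_j-\hat s(t_j)\big),\qquad\hat\tau_k=1/\hat\lambda_k. \tag{12}$$

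Step 1 is an exhaustive search, and we make no claim of computational efficiency.

**Theorem 3.** *Assume (S), (F1), (F2) and (N). With probability tending to 1, the estimates can be indexed by a set $\hat S\subset\{1,\dots,K\}$ that contains every $k$ with $R(\mathbf e_k)>R$, in such a way that*

$$\max_{k\in\hat S}|\hat\tau_k-\tau_k|=O_P\big(1/(\sqrt n\,T)\big).$$

*If $R<R_*$, all $K$ periods are found, and the variables $\sqrt n\,T(\hat\tau_k-\tau_k)$ converge jointly in law to independent centered normal variables with variances $12\sigma^2\tau_k^4/\int_0^1f_k'^2$.*

**Comments.** By Theorem 1(ii), knowing the shapes would not improve any of these thresholds. The variance is again (2), and it is the Cramér–Rao bound of the submodel in which each shape is known up to a translation. In that submodel the limiting information per observation is block diagonal, and the block for $T\lambda_k$ and the $k$-th translation is

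$$\frac{\int_0^1 f_k'^2}{\sigma^2}\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}.$$

So estimation stays efficient up to the exponent at which some period can no longer be estimated at all.

*Proof.* Suppose that $V_R\ne\{0\}$. By dominated convergence, $E\log\chi(X|\alpha(U))$ is continuous in $(G,\sigma')$ for uniform convergence of $G$. Hence one of the $\chi_i$ is good. By Proposition 2, if $R(\mathbf e_k)>R$ and $p\ge1$ is fixed, then

$$P_\lambda\big(\operatorname{dist}(p\lambda_k,\mathcal C)\le C/T\big)\to1. \tag{13}$$

The following two lemmas are proved in section 5.

**Lemma 4.** *With probability tending to 1, the points retained in Step 2 can be indexed by a set $\hat S\subset\{1,\dots,K\}$ containing $\{k:R(\mathbf e_k)>R\}$, the point of index $k$ being within $CL/T$ of $\lambda_k$.*

**Lemma 5.** *There are functions $\nu_1^*,\dots,\nu_K^*$ of the auxiliary sample such that, with probability tending to 1, $\nu_k=\nu_k^*$ for all $k\in\hat S$. For a fixed set $S$, let $\lambda_k^S$ be computed by (12) from $(\nu_l^*)_{l\in S}$. Then $\sqrt n\,T(\lambda_k^S-\lambda_k)=O_P(1)$ for $k\in S$. If $S=\{1,\dots,K\}$,*

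$$\sqrt n\,T(\lambda_k^S-\lambda_k)=\frac{12\,\sigma}{\sqrt n\int_0^1f_k'^2}\sum_{j\le n'}\Big(\frac{t_j}T-\frac12\Big)f_k'(\lambda_kt_j)\,\varepsilon_j+o_P(1). \tag{14}$$

The first assertion of the theorem follows, since $\hat S$ has at most $2^K$ possible values. For the second, expanding in Fourier series and using (S) and (F1) gives

$$\frac1T\int_0^T\Big(\frac tT-\frac12\Big)^2f_k'(\lambda_kt)f_l'(\lambda_lt)\,dt\to\frac{1_{k=l}}{12}\int_0^1f_k'^2 .$$

Lindeberg's theorem applies to (14), and the delta method passes from $\lambda_k$ to $\tau_k$. □

### 4.2 No design does better.

For $0<r<R_*$ and $T=e^{nr}$, Theorem 3 gives all the periods with error $o_P(e^{-nr})$. This exponent cannot be improved by any choice of times made in advance. Sequential designs are not covered.

**Theorem 4.** *Assume (S) and let $r>R_*$. For each $n$ let $t_1,\dots,t_n$ be arbitrary real numbers and $\hat\lambda$ an arbitrary estimator. Both may depend on the shapes and on $\sigma$. Then for every prior $\Pi$,*

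$$\int P_\lambda\big(|\hat\lambda-\lambda|\le e^{-nr}\big)\,\Pi(d\lambda)\to0 .$$

*Proof.* We may assume that $\Pi$ has a bounded density with compact support. By (3) there are a rational $V\ne\mathbb R^K$ and $\eta>0$ such that $I_0=\rho(\mathbb R^K)-\rho(V)$ satisfies $I_0+2\eta\le r(K-\dim V)$.

Call an interval $[i,i+1)$, $i\in\mathbb Z$, *crowded* if it contains more than $\sqrt n$ of the times. At most $\sqrt n$ intervals are crowded. Let $\zeta(\lambda)$ record $\lambda$, and $i\lambda\bmod1$ for each crowded interval, with every coordinate rounded to a multiple of $1/n$. It takes $e^{o(n)}$ values. For $t_j$ in a crowded interval, it determines a point $u_j\in\mathbb T^K$ within $C/n$ of $t_j\lambda$.

Let $\mathcal J$ be the set of the other indices. Under $Q_\lambda$, let the $X_j$ be independent, with density $\varphi_V(\cdot|t_j\lambda)$ for $j\in\mathcal J$ and $\varphi(\cdot|u_j)$ otherwise. This law depends on $\lambda$ only through $\zeta(\lambda)$ and the projection $v$ of $\lambda$ on $V$. We also write it $Q_{\zeta,v}$.

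Under $P_\lambda$, the variable $\log(dP_\lambda/dQ_\lambda)$ has variance $O(n)$ by (5). Its mean is

$$\sum_{j\in\mathcal J}\psi(t_j\lambda)+O(1/n),\qquad \psi(u)=\int\varphi(x|u)\log\frac{\varphi(x|u)}{\varphi_V(x|u)}\,dx .$$

The function $\psi$ is continuous, with integral $I_0$. Let $\widehat\Pi$ be the Fourier transform of $\Pi$. For a nonzero integer vector $a$ and any $B>0$,

$$\int\Big|\frac1n\sum_{j\in\mathcal J}e(t_j\,a\cdot\lambda)\Big|^2\Pi(d\lambda)\le\frac{2B+2}{\sqrt n}+\sup_{|y|\ge B}|\widehat\Pi(y)| .$$

The left side therefore tends to 0, by the Riemann–Lebesgue lemma. Approximating $\psi-I_0$ uniformly by trigonometric polynomials without constant term, we find that $n^{-1}\sum_{j\in\mathcal J}(\psi(t_j\lambda)-I_0)\to0$ in $L^2(\Pi)$.

Thus $dP_\lambda/dQ_\lambda\le e^{n(I_0+\eta)}$ with probability tending to 1 under the joint law of $\lambda$ and the data. The integral in the theorem is at most

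$$o(1)+Ce^{n(I_0+\eta)}\sum_\zeta\iint Q_{\zeta,v}\big(|\hat\lambda-v-w|\le e^{-nr}\big)\,dw\,dv ,$$

where $w$ ranges over $V^\perp$ and $v$ over a bounded subset of $V$. By Fubini's theorem, the integral in $w$ is at most $Ce^{-nr(K-\dim V)}$. The second term is thus at most $e^{-\eta n+o(n)}$. □

## 5 Proofs.

We use the function $\kappa(y)=\int_0^1e(zy)\,dz=e(y/2)\sin(\pi y)/(\pi y)$, which satisfies $|\kappa(y)|\le\min(1,1/|y|)$.

### 5.1 Proof of Proposition 1.

(i) Both $U_V$ and $U_W$ are functions of $U_{V+W}$, and $U_{V\cap W}$ is a function of each of them. The identity $A_VA_W=A_{V\cap W}$ says that they are independent given $U_{V\cap W}$. By the chain rule,

$$\begin{aligned}\rho(V+W)-\rho(W)&\ge I(X;U_V\mid U_W)=I(X,U_W;U_V\mid U_{V\cap W})\\&\ge I(X;U_V\mid U_{V\cap W})=\rho(V)-\rho(V\cap W).\end{aligned}$$

The dimension satisfies the same relation with equality.

(ii) Let $(W_i)$ be a sequence of rational subspaces. Along a subsequence, each integer vector lies either in all but finitely many $W_i$ or in only finitely many. Let $W$ be the span of the vectors of the first kind. Then $W\subset W_i$ for large $i$.

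Moreover $A_{W_i}g\to A_Wg$ uniformly for trigonometric polynomials $g$, hence for all continuous $g$. By (5) and dominated convergence, $\rho(W_i)\to\rho(W)$. Therefore $\Psi_r(W)\ge\limsup\Psi_r(W_i)$.

It follows that $\Psi_r$ attains its supremum. By (i), the intersection of two maximizers is a maximizer, so there is a smallest one, $V_r$. If no $W_i$ contains $V_r$, neither does $W$. The supremum over such subspaces, when there are any, is thus attained at a subspace that is not a maximizer.

(iii) Let $r<r'$, $V=V_r$ and $V'=V_{r'}$. By (i),

$$\Psi_r(V+V')+\Psi_{r'}(V\cap V')\ge\Psi_r(V)+\Psi_{r'}(V')+(r'-r)\big(\dim V'-\dim(V\cap V')\big).$$

Maximality forces $V'\subset V$. Clearly $V_r=\{0\}$ for $r\ge\rho(\mathbb R^K)$. That $V_0=\mathbb R^K$ follows from the next argument.

(iv) If $\mathbf e_k\notin V_r$, then maximality and (i) give

$$r\ge\rho(V_r+\mathbb R\mathbf e_k)-\rho(V_r)\ge\rho(\mathbb R\mathbf e_k)=I(X;U_k).$$

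This is positive because $E[X|U_k]$ is not constant. If $\mathbf e_k\in V_r$, they give

$$r\le\rho(V_r)-\rho(V_r\cap\mathbf e_k^\perp)\le\rho(\mathbb R^K)-\rho(\mathbf e_k^\perp)=I(X;U_k\mid U_l,\ l\neq k).$$

Finally, $V_r=\mathbb R^K$ if and only if $\Psi_r(V)<\Psi_r(\mathbb R^K)$ for all proper $V$. This holds when $r$ is below the infimum in (3), and fails when $r$ is above it.

### 5.2 Proof of Lemma 1.

The Fejér mean $g_D$ of $g$ of order $\lfloor D\rfloor$ has frequencies $|a|_\infty\le D$ and bounded coefficients, and $\|g-g_D\|_\infty\le CD^{-1/2}$. Every frequency $a$ of $g_D-A_\Gamma g_D$ lies outside $\Gamma$, so $|\kappa(a\cdot y)|\le1/B$. Since $A_\Gamma$ is a contraction for the sup norm, (i) follows.

For (ii), fix $D$ and then $B$ so that the bound in (i) is at most $\eta$. Let $\Gamma(y)$ be the span of the integer vectors with $|a|_\infty\le D$ and $|a\cdot y|\le B$. It has a basis of such vectors, and there are finitely many possible bases. This bounds the projection of $y$.

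### 5.3 Proof of Lemma 2.

By (5) and its analogue for $\chi$, the integrand and its Lipschitz constant in $(u,v)$ are at most $C\exp(C|x|-x^2/2\sigma'^2)$, uniformly in $W$. This gives the first claim. Averaging in $u$ over $H_W$ leaves $\varphi_W$ unchanged and turns $\varphi$ into $\varphi_W$. So $A_{W\times\mathbb R^d}\,g_W=\int\chi(x|v)\,dx=1$. It remains to note that $A_\Gamma=A_\Gamma A_{W\times\mathbb R^d}$.

### 5.4 Proof of Lemma 3.

The number $\rho(V)$ is the difference between the values of $\iint\varphi_W\log\varphi_W\,dx\,du$ at $W=V$ and at $W=\{0\}$. The first bound in (5) only needs $F$ to be bounded. With the mean value theorem, it gives

$$|\varphi_W\log\varphi_W-\varphi_W^\circ\log\varphi_W^\circ|\le C(1+x^2)\,|\varphi_W-\varphi_W^\circ| .$$

The lemma follows because $A_W$ is a contraction of $L^1(du)$ and

$$\int(1+x^2)\,|\varphi-\varphi^\circ|(x|u)\,dx\le C|F(u)-F^\circ(u)| .$$

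### 5.5 Proof of Lemma 4.

With $c_0=\int F$, we have

$$E\hat c(\nu)=c_0\,\kappa(-T\nu)+\sum_k\sum_{p\ne0}c_{k,p}\,\kappa\big(T(p\lambda_k-\nu)\big).$$

By (F2), for some $c'>0$,

$$|p\lambda_k-p'\lambda_l|\ge c'L^{-2\gamma}\quad\text{if }1\le|p|\le L^2,\ p'\in\mathbb Z\text{ and }(l,p')\ne(k,p). \tag{15}$$

Let $\mathcal N$ be the $L^4/T$-neighbourhood of the points $0$, $p\lambda_k$ and $p\nu/q$, for $k\le K$, $\nu\in\mathcal C$ and $1\le p,q\le L$. It is independent of the auxiliary sample, and it has a $1/(nT)$-net with $e^{O(L^2)}$ points.

The summands of $\hat c$ are sub-Gaussian. So at each point of the net, a deviation of $L^3/(2\sqrt n)$ has probability at most $4e^{-L^5/C}$. Both $\hat c$ and $E\hat c$ have Lipschitz constant $O_P(T)$. Hence, with probability tending to 1,

$$\sup_{\mathcal N}|\hat c-E\hat c|\le L^3/\sqrt n. \tag{16}$$

We work on this event, with $n$ large. It has two consequences.

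(a) If $\nu'\in\mathcal N$, $\nu'\ge1/(2L)$ and $|\hat c(\nu')|\ge1/L$, then $\nu'$ is within $CL/T$ of some $p\lambda_k$ with $1\le p\le L$. Indeed, the terms of $E\hat c(\nu')$ with $p>L$ total $o(1/L)$ by (S). The constant term and the terms with $p<0$ total $O(L/T)$. The others total at most $C/(Tx)$, where $x$ is the distance from $\nu'$ to the nearest of these points $p\lambda_k$.

(b) If $p\ge1$ is fixed and $c_{k,p}\ne0$, then $|\hat c(p\lambda_k)|\ge1/L$, since $E\hat c(p\lambda_k)\to c_{k,p}$.

Let $\nu\in\mathcal C$ be $L$-active. By (a), $\nu=p_0\lambda_k+O(L/T)$ for some $k$ and some $1\le p_0\le L$. If $p\nu/q$ is $L^3$-active, (a) gives $l$ and $1\le p'\le L$ such that

$$|pp_0\lambda_k-qp'\lambda_l|=O(L^4/T).$$

Since $T\ge n$, (15) forces $l=k$ and $p/q=p'/p_0$.

Conversely, $f_k$ has smallest period 1, so there is a fixed finite set of indices $p'\ge1$ with $c_{k,p'}\ne0$ and greatest common divisor 1. By (b), $p'\nu/p_0$ is $L^3$-active for each of them. Therefore $\theta(\nu)=1/p_0$ and $\theta(\nu)\nu=\lambda_k+O(L/T)$.

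By (13), (b) and (15), every $k$ with $R(\mathbf e_k)>R$ arises in this way, with probability tending to 1. A maximal $1/L$-separated subset keeps exactly one point for each $k$ that arises.

### 5.6 Proof of Lemma 5.

Write $\tilde O(x)$ for $O(xL^C)$. We work on the event that (16) holds on the neighbourhoods of $0$ and of the points $p\lambda_k$, $1\le p\le L$. This event depends only on the auxiliary sample.

Let $\nu_k^*$ be the smallest maximizer of the cumulated periodogram within $2L^2/T$ of $\lambda_k$. On that interval put $\delta=T(\lambda_k-\nu)$. By (15) and (16),

$$\hat c(p\nu)=c_{k,p}\,\kappa(p\delta)+\tilde O(n^{-1/2}),\qquad1\le|p|\le L .$$

Fix $p_1\ge1$ with $c_{k,p_1}\ne0$. Comparing with $\delta=0$, we see that every maximizer satisfies $1-|\kappa(p_1\delta)|^2=\tilde O(n^{-1/2})$, and so $\delta=\tilde O(n^{-1/4})$. By Lemma 4, the interval used in Step 3 contains these maximizers and is contained in the present interval. Hence $\nu_k=\nu_k^*$ for $k\in\hat S$.

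Now fix $S$, and define $\hat f_k$, $\hat s$ and $\xi_k$ from $(\nu_l^*)_{l\in S}$. Put $\delta_k=T(\lambda_k-\nu_k^*)$ and $b_p=\hat c(p\nu_k^*)$. Since $\kappa(y)=e(y/2)(1+O(y^2))$,

$$b_p=c_{k,p}\,e(p\delta_k/2)+\tilde O(n^{-1/2}). \tag{17}$$

By (S) and (17), $\hat f_k'\to f_k'$ uniformly, and $\hat f_k'(\nu_k^*t)-f_k'(\lambda_kt)\to0$ uniformly on $[0,T]$. Likewise $F(t\lambda)-\hat s(t)$ is uniformly bounded on $[0,T]$, and it tends to 0 uniformly if $S=\{1,\dots,K\}$.

Given the auxiliary sample, the summands in (12) are independent and identically distributed. To compute their conditional mean, let $\kappa_1(y)=\int_0^1(z-\frac12)e(zy)\,dz$. Then

$$\kappa_1(y)=e(y/2)\Big(\frac{2i\pi y}{12}+O(|y|^3)\Big),\qquad|\kappa_1(y)|\le\frac C{|y|},$$

and for every real $\mu$,

$$E\big[\xi_k(t_1)\,e(\mu t_1)\big]=-\sum_{1\le|p|\le L}2i\pi p\,\overline{b_p}\;\kappa_1\big(T(\mu-p\nu_k^*)\big).$$

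Expand $F(t\lambda)$ and $\hat s(t)$ in exponentials. By (15), the terms other than $\mu=p\lambda_k$ in $F$ and $\mu=p\nu_k^*$ in $\hat s$ total $\tilde O(1/T)$. The terms $\mu=p\nu_k^*$ vanish because $\kappa_1(0)=0$. By (17), the conditional mean is therefore

$$-\sum_{1\le|p|\le L}2i\pi p\,\overline{b_p}\,c_{k,p}\,\kappa_1(p\delta_k)+\tilde O(1/T)=\frac{\delta_k}{12}\int_0^1\hat f_k'^2+\tilde O(n^{-3/4}).$$

In (12) this cancels the error of $\nu_k^*$, and we obtain

$$T(\lambda_k^S-\lambda_k)=\frac{12}{n'\int_0^1\hat f_k'^2}\sum_{j\le n'}\big(\sigma\,\xi_k(t_j)\,\varepsilon_j+D_j\big)+\tilde O(n^{-3/4}).$$

Here $D_j$ is $\xi_k(t_j)\big(F(t_j\lambda)-\hat s(t_j)\big)$ minus its conditional mean. The summands are conditionally centered with bounded variance, which gives the rate. If $S=\{1,\dots,K\}$, the conditional variance of $D_j$ tends to 0, and the uniform convergence of $\hat f_k'(\nu_k^*t)$ gives (14).
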